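\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Rps}{\mathcal{R}^{\mathrm{pseudo}}_T}
\newcommand{\Reg}{\mathrm{Regret}_T}
\newcommand{\OPT}{\mathrm{OPT}_T}
\DeclareMathOperator{\tr}{tr}

\title{A Short Regret Analysis of Block Optimism\\ for Bandits with Latent Linear Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the bandit problem in which actions drive a hidden stable linear system and the reward is bilinear in the action and the state.
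Hwang, Choi, Ann and Oh proved that a block UCB algorithm has expected regret $\widetilde O(\sqrt T)$ against the best open-loop action sequence.
We give a short, self-contained proof of their theorem, for the same algorithm and confidence radii and with no loss in any constant.
Two arguments replace most of the original machinery.
We validate the confidence set by conditioning on its failure, which removes the covering argument, the union bounds and the maximal inequality.
We sum the confidence widths by one triangle inequality, which removes the within-block Gram matrices and an imported eigenvalue inequality.
The proof also permits smaller radii and any positive regularization parameter.
\end{abstract}

\section{Introduction}

In a bandit with latent linear dynamics, each action earns a reward and also moves a hidden state on which later rewards depend.
Choi et al.~\cite{choi} introduced this model and obtained $\widetilde O(T^{2/3})$ regret by exploring and then committing.
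Hwang et al.~\cite{hwang} lowered the rate to $\widetilde O(\sqrt T)$ by choosing whole blocks of actions optimistically.

Their analysis meets two obstacles.
First, old process noise is correlated with the block that the learner selects.
They bound this noise uniformly over rounds and over a net of the sphere, and intersect the resulting event with a time-uniform concentration event for vector-valued block noise.
Second, the Gram matrix is frozen during a block.
They introduce within-block Gram matrices, apply the elliptical potential lemma to these, and bound the discrepancy by an eigenvalue inequality of Jin et al.~\cite{jin}.
We ask:
\begin{center}
\textit{Does the regret bound need uniform control of the noise, or a round-by-round potential?}
\end{center}

It needs neither. Our contributions are the following.
\begin{itemize}
\item
We prove that the confidence set is valid by conditioning on the event that it fails.
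Were this event to have probability at least $\delta$, Jensen's inequality would keep the conditional mean of the error below the radius, which is absurd.
Since conditional means add, all sources of error are handled at once, at the same level $\delta$, by one Gaussian integral.

\item
We compare each confidence width directly with its value at the \emph{end} of the block.
The difference is controlled by $\tr(V_{\tau-1}^{-1/2}-V_\tau^{-1/2})$, which telescopes.

\item
We obtain the full theorem of~\cite{hwang}, with some smaller constants, from four short lemmas.
No concentration inequality or potential lemma is imported.
\end{itemize}

\subsection{Related Work}

\paragraph{Bandits with memory and latent dynamics.}
The algorithm and the theorem are those of Hwang et al.~\cite{hwang}, whose proof is the only earlier one we know.
Blocks with a warm-up segment come from Clerici et al.~\cite{clerici}.
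We keep the elementary steps of these two papers: the comparison with a block proxy, optimism, and, from~\cite{hwang}, the convolution estimate behind the noise level and the passage from mean rewards to realized rewards.
We split the noise at a fixed lag, as Choi et al.~\cite{choi} do for their nonadaptive design.

\paragraph{Concentration and potential arguments.}
The Gaussian integral is the method of mixtures~\cite{pena,abbasi}.
Conditioning on a tail event is the standard reason why expected shortfall is subadditive~\cite{acerbi}; here it stands in for union bounds.
Our bound on the regression bias is a variant of the projection bound of Zanette et al.~\cite{zanette}.
That a stale Gram matrix costs only an additive term is known~\cite{jin,takemura,howson}.
Lemma~\ref{lem:potential} uses the same potential $\tr V^{-1/2}$ as Jin et al.~\cite{jin}, and replaces their key lemma by a triangle inequality that saves a factor of two.
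A similar telescoping of diagonal matrices is familiar from adaptive gradient methods~\cite{zhou}, and the trace--determinant step appears in Hazan et al.~\cite{hazan}.

\section{Preliminaries}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_V=(x^\top Vx)^{1/2}$, and $\preceq$ for the positive semidefinite order.

\paragraph{Problem setup.}
In round $t=1,\dots,T$ the learner plays $u_t\in\Ucal\subset\RR^p$ and sees only $r_t$, where
\[
x_{t+1}=Ax_t+Bu_t+w_t,\qquad r_t=u_t^\top Cx_t+z_t,\qquad x_1=0\in\RR^n,
\]
and $A,B,C$ are unknown.
Put $G_h=CA^hB$, and let $u_t$ and $w_t$ be zero for $t\le0$.
Solving the recursion gives
\begin{equation}\label{eq:unroll}
r_t=\mu_t+u_t^\top y_{t,0}+z_t,\qquad
\mu_t:=\sum_{h\ge0}u_t^\top G_hu_{t-1-h},\qquad
y_{t,k}:=\sum_{h\ge k}CA^hw_{t-1-h}.
\end{equation}
Let $\OPT$ be the maximum of $\sum_{t\le T}\mu_t$ over $\Ucal^T$.
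The pseudo-regret and the expected regret are
\[
\Rps:=\OPT-\sum_{t\le T}\mu_t,\qquad \Reg:=\OPT-\EE\sum_{t\le T}r_t .
\]

\paragraph{Assumptions.}
We work under the three assumptions of~\cite{hwang}.

\begin{assumption}[Action set]\label{a:1}
$\Ucal$ is a compact subset of the Euclidean unit ball.
\end{assumption}

\begin{assumption}[Stability]\label{a:2}
There are $\rho\in(0,1)$ and $M_\rho\ge1$ with $\|A^h\|\le M_\rho\rho^h$ for every $h\ge0$.
\end{assumption}

\begin{assumption}[Sub-Gaussian noise]\label{a:3}
There is a filtration $(\Fcal_t)$ for which $u_t$ is $\Fcal_{t-1}$-measurable and $(z_t,w_t)$ is $\Fcal_t$-measurable.
Given $\Fcal_{t-1}$, the noises $z_t$ and $w_t$ are independent, and for all $a\in\RR$ and $g\in\RR^n$,
\[
\EE[e^{az_t}\mid\Fcal_{t-1}]\le e^{\sigma_z^2a^2/2},\qquad
\EE[e^{g^\top w_t}\mid\Fcal_{t-1}]\le e^{g^\top\Sigma_wg/2}.
\]
\end{assumption}

We abbreviate $\kappa:=\|C\|M_\rho$, $\sigma_w^2:=\lambda_{\max}(\Sigma_w)$, and
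\[
R:=\frac{\kappa\|B\|}{1-\rho},\qquad
\sigma^2:=\sigma_z^2+\frac{\kappa^2\sigma_w^2}{(1-\rho)^2},\qquad
s^2:=\frac{\kappa^2\sigma_w^2}{1-\rho^2},\qquad
\Delta_k:=\sum_{h\ge k}\|G_h\|\le R\rho^k .
\]
In~\cite{hwang}, $R$ and $\sigma$ are called $R_m$ and $\sigma_{\mathcal B}$.

\section{Main Results}

\subsection{Block Approximation}

Fix integers $m,L\ge1$ and suppose, as in~\cite{hwang}, that $N:=T/(m+L)$ is an integer.
Cut the horizon into $N$ blocks of length $m+L$.
Let $I_\tau$ consist of the last $L$ rounds of block $\tau$, and let $J_\tau:=I_1\cup\dots\cup I_\tau$.

\paragraph{Block-level proxy reward.}
Let $d:=p^2m$.
For $U=(v_1,\dots,v_{m+L})\in\Ucal^{m+L}$ and $m<j\le m+L$, define the vectors
$\theta:=(\operatorname{vec}G_h)_{0\le h<m}$ and $\phi_j(U):=(v_{j-1-h}\otimes v_j)_{0\le h<m}$ in $\RR^d$, and set
\[
\bar r(U):=\sum_{j=m+1}^{m+L}\langle\phi_j(U),\theta\rangle
=\sum_{j=m+1}^{m+L}\sum_{h=0}^{m-1}v_j^\top G_hv_{j-1-h},
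\qquad \bar r^*:=\max_U\bar r(U).
\]
Note that $|\bar r(U)|\le L\Delta_0$.
Let $S\ge\|\theta\|$, and let $L_\phi>0$ bound every $\|\phi_j(U)\|$.
The values $S=\sqrt p\,R$ and $L_\phi=\sqrt m$ are always valid.

\begin{proposition}[Block approximation]\label{prop:block}
Every action sequence, with blocks $U_1,\dots,U_N$, satisfies
\[
\Rps\le2T\Delta_m+2Nm\Delta_0+\sum_{\tau=1}^N\bigl(\bar r^*-\bar r(U_\tau)\bigr).
\]
\end{proposition}

The proof is in Appendix~\ref{app:block}.

\subsection{Algorithm}

The algorithm of~\cite{hwang} takes $\lambda>0$ and radii $\gamma_0,\dots,\gamma_N$.
It starts from $V_0=\lambda I$ and $\hat\theta_0=0$, and does the following for $\tau=1,\dots,N$.
\begin{enumerate}
\item
Play a block $U_\tau\in\Ucal^{m+L}$ that maximizes, with ties broken measurably,
\[
\mathrm{UCB}_{\tau-1}(U):=\sum_{j=m+1}^{m+L}\Bigl(\langle\phi_j(U),\hat\theta_{\tau-1}\rangle+\gamma_{\tau-1}\|\phi_j(U)\|_{V_{\tau-1}^{-1}}\Bigr).
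\]
\item
Writing $\phi_t:=\phi_j(U_\tau)$ when $t\in I_\tau$ is the $j$th round of its block, set
\[
V_\tau:=\lambda I+\sum_{t\in J_\tau}\phi_t\phi_t^\top,\qquad
\hat\theta_\tau:=V_\tau^{-1}\sum_{t\in J_\tau}\phi_tr_t .
\]
\end{enumerate}
The AM--GM inequality for the eigenvalues of $V_\tau$ gives
\begin{equation}\label{eq:det}
\log\det(V_\tau/\lambda)\le\Gamma_\tau:=d\log\Bigl(1+\frac{\tau LL_\phi^2}{d\lambda}\Bigr).
\end{equation}

\subsection{Regret Bound}

Fix $\delta\in(0,1)$ and put $\alpha_\tau:=\sigma\sqrt{\Gamma_\tau+2\log(1/\delta)}$.
The radii prescribed in~\cite{hwang} are
\[
\gamma^{\mathrm H}_\tau:=\sqrt\lambda S+\alpha_\tau+\rho^m\Bigl(R+2s\sqrt{2\log(2\cdot5^pT/\delta)}\Bigr)\sqrt{2\tau L\Gamma_\tau}.
\]
They are at least as large as the radii that our proof needs, namely
\[
\gamma^\circ_\tau:=\sqrt\lambda S+\alpha_\tau+D\sqrt{\tau L\min\{1,\Gamma_\tau\}},
\qquad D:=\rho^m\Bigl(R+s\sqrt{2p+4\log(1/\delta)}\Bigr).
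\]

\begin{theorem}[Expected regret]\label{thm:main}
Let Assumptions~\ref{a:1}--\ref{a:3} hold.
Run the algorithm with any $\lambda>0$ and any deterministic nondecreasing radii $\gamma_\tau\ge\gamma_\tau^\circ$, for instance $\gamma_\tau=\gamma_\tau^{\mathrm H}$.
Then
\begin{equation}\label{eq:main}
\Reg\le B_T^\circ+2\delta T\Delta_0+\frac{\|C\|M_\rho}{1-\rho}\sqrt{\frac{p\,\lambda_{\max}(\Sigma_w)}{1-\rho^2}}\;\frac{T}{m+L},
\end{equation}
where
\[
B_T^\circ:=2T\Delta_m+\frac{2Tm}{m+L}\Delta_0+2\gamma_N\Bigl[\frac{LL_\phi d}{\sqrt\lambda}+\sqrt{T\Gamma_N}\Bigr].
\]
In particular, take $\gamma=\gamma^{\mathrm H}$ or $\gamma=\gamma^\circ$, with $S\le\sqrt p\,R$, $\lambda=L_\phi^2\le m$ and $\delta=T^{-2}$.
Take $m=-\frac12\log_\rho T$ and $L=\sqrt{mT}/d^{3/4}-m$, up to integer rounding.
If $L\ge1$, then
\[
\Reg=\widetilde O\bigl(d^{3/4}\sqrt{mT}+d\sqrt T\bigr)
=\widetilde O\Bigl(\Bigl[\frac{p^{3/2}}{\log(1/\rho)^{5/4}}+\frac{p^2}{\log(1/\rho)}\Bigr]\sqrt T\Bigr).
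\]
\end{theorem}

\paragraph{Discussion of Theorem~\ref{thm:main}.}
The main theorem of~\cite{hwang} assumes $\gamma=\gamma^{\mathrm H}$ and $\lambda\ge L_\phi^2$.
It asserts the same rates, and~\eqref{eq:main} with $B_T^\circ$ replaced by
\[
B_T(\delta)=2T\Delta_m+\frac{2Tm}{m+L}R+2\gamma_N\biggl[\frac{2LL_\phi d}{\sqrt\lambda}+\sqrt{2Td\log\Bigl(1+\frac{TL_\phi^2}{\lambda d}\Bigr)}\biggr].
\]
Since $B_T^\circ\le B_T(\delta)$ term by term, Theorem~\ref{thm:main} contains it.

As in~\cite{hwang}, $\widetilde O$ hides logarithms and the system constants $R,\sigma,s$.
For $\gamma^{\mathrm H}$, both there and here, the hidden logarithms include $\sqrt{\log(2\cdot5^pT/\delta)}$, which grows like $\sqrt p$.
For $\gamma^\circ$ they are powers of $\log T$ only.

The argument in~\cite{hwang} intersects two events of level $\delta/2$, so strictly it justifies the radii with $\delta/2$ in place of $\delta$.
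Conditioning does not divide $\delta$ and gives the radii as stated.
We do not pass through a high-probability bound on the pseudo-regret.
For completeness, Appendix~\ref{app:hp} derives that intermediate result of~\cite{hwang} as well.

\subsection{Regret Analysis}

We state the four lemmas here and prove them, and the theorem, in Appendix~\ref{app:main}.

\paragraph{Reward decomposition.}
For $t\in J_N$, cutting both sums in~\eqref{eq:unroll} at lag $m$ gives
\begin{equation}\label{eq:split}
r_t=\langle\phi_t,\theta\rangle+\epsilon_t+b_t,\qquad
\epsilon_t:=z_t+\sum_{h=0}^{m-1}u_t^\top CA^hw_{t-1-h},\qquad
|b_t|\le\Delta_m+\|y_{t,m}\|.
\end{equation}
Put $X_\tau:=\sum_{t\in J_\tau}\phi_t\epsilon_t$.

\paragraph{Confidence set.}
Let $X$ be a random vector and $W$ a bounded random positive semidefinite matrix.
Call the pair $(X,W)$ \emph{$\varsigma$-sub-Gaussian} if
\[
\EE\exp\bigl(v^\top X-\tfrac12\varsigma^2v^\top Wv\bigr)\le1\quad\text{for every fixed vector }v.
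\]
Both the recent noise and the old noise have this property.

\begin{lemma}[Noise]\label{lem:noise}
The pair $(X_\tau,V_\tau-\lambda I)$ is $\sigma$-sub-Gaussian, and the pair $(y_{t,k},I)$ is $s\rho^k$-sub-Gaussian.
\end{lemma}

Such a pair stays small on average on any event that is not too rare, however that event depends on the noise.

\begin{lemma}[Conditioning]\label{lem:cond}
If $(X,W)$ is $\varsigma$-sub-Gaussian, $\lambda>0$ and $\PP(\Ecal)\ge\delta$, then
\[
\EE\bigl[\|X\|^2_{(\lambda I+W)^{-1}}\bigm|\Ecal\bigr]
\le\varsigma^2\,\EE\bigl[\log\det(I+W/\lambda)+2\log(1/\delta)\bigm|\Ecal\bigr].
\]
\end{lemma}

We apply this with $\Ecal$ the failure event itself.
One block at a time is enough, because expected regret is a sum over blocks.

\begin{lemma}[Confidence set]\label{lem:conf}
For each fixed $\tau\in\{0,\dots,N\}$, the event $\Ecal_\tau:=\{\|\hat\theta_\tau-\theta\|_{V_\tau}>\gamma_\tau\}$ has probability less than $\delta$.
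\end{lemma}

\paragraph{Proxy regret.}
Outside $\Ecal_{\tau-1}$, optimism bounds the proxy regret of block $\tau$ in terms of its confidence widths.
Their sum obeys a deterministic bound.

\begin{lemma}[Sum of widths]\label{lem:potential}
$\displaystyle\sum_{\tau=1}^N\sum_{t\in I_\tau}\|\phi_t\|_{V_{\tau-1}^{-1}}\le\frac{LL_\phi d}{\sqrt\lambda}+\sqrt{T\Gamma_N}$.
\end{lemma}

\section{Conclusion}

The $\widetilde O(\sqrt T)$ guarantee for block optimism follows from one Gaussian integral, conditioning on the failure event, and two telescoping sums.
The dependence between old noise and the chosen block calls only for a conditional second moment in each round.
As in~\cite{hwang}, the algorithm assumes exact maximization of the UCB index and known bounds on the system constants, and we do not address these requirements.

\appendix

\section{Proof of Proposition~\ref{prop:block}}\label{app:block}

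In each of the $Nm$ rounds outside $J_N$ we have $|\mu_t|\le\Delta_0$.
In each round of $J_N$, $\mu_t$ differs from the corresponding term of $\bar r$ by at most $\Delta_m$.
So every action sequence satisfies $|\sum_t\mu_t-\sum_\tau\bar r(U_\tau)|\le T\Delta_m+Nm\Delta_0$.
Apply this to the given sequence and to an optimal one, whose blocks have proxy reward at most $\bar r^*$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Proof of Lemma~\ref{lem:noise}}

For bounded $\Fcal_{t-1}$-measurable $a_t\in\RR$ and $g_t\in\RR^n$, Assumption~\ref{a:3} and the tower property give
\begin{equation}\label{eq:exp}
\EE\exp\sum_{t=1}^T\Bigl(a_tz_t+g_t^\top w_t-\tfrac12\sigma_z^2a_t^2-\tfrac12\sigma_w^2\|g_t\|^2\Bigr)\le1 .
\end{equation}
In $v^\top y_{t,k}$ the noise vectors have deterministic coefficients $(CA^h)^\top v$, $h\ge k$.
Their squared norms sum to at most $\kappa^2\rho^{2k}\|v\|^2/(1-\rho^2)$, so~\eqref{eq:exp} gives the second claim.

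For the first claim, let $a_t:=v^\top\phi_t$ for $t\in J_\tau$ and $a_t:=0$ otherwise.
Then $\sum_ta_t^2=v^\top(V_\tau-\lambda I)v$ and
\[
v^\top X_\tau=\sum_{t=1}^T(a_tz_t+g_t^\top w_t),\qquad
g_t:=\sum_{h=0}^{m-1}(CA^h)^\top a_{t+1+h}\,u_{t+1+h}.
\]
A round $i\in J_\tau$ is preceded by at least $m$ rounds of its own block, so $a_i$ and $a_iu_i$ are $\Fcal_{i-m-1}$-measurable.
Hence $a_t$ and $g_t$ are $\Fcal_{t-1}$-measurable.
The triangle inequality in $\ell_2$ gives $(\sum_t\|g_t\|^2)^{1/2}\le\sum_h\kappa\rho^h(\sum_ta_t^2)^{1/2}$.
Therefore $\sum_t(\sigma_z^2a_t^2+\sigma_w^2\|g_t\|^2)\le\sigma^2\sum_ta_t^2$, and~\eqref{eq:exp} gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:cond}}

We may assume $\varsigma>0$, since the case $\varsigma=0$ follows by letting $\varsigma\downarrow0$.
Integrating the hypothesis over $v\sim\mathcal N(0,(\lambda\varsigma^2)^{-1}I)$ and completing the square gives
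\begin{equation}\label{eq:mix}
\EE e^Z\le1,\qquad Z:=\frac{\|X\|^2_{(\lambda I+W)^{-1}}}{2\varsigma^2}-\frac12\log\det(I+W/\lambda).
\end{equation}
By Jensen's inequality, $\EE[Z\mid\Ecal]\le\log\EE[e^Z\mid\Ecal]\le\log(1/\delta)$. \qed

\subsection{Proof of Lemma~\ref{lem:conf}}

Let $\Phi$ have columns $\phi_t$ and let $b$ have entries $b_t$, for $t\in J_\tau$.
By~\eqref{eq:split}, $V_\tau(\hat\theta_\tau-\theta)=-\lambda\theta+X_\tau+\Phi b$.
Moreover,
\[
\|V_\tau^{-1/2}\Phi\|^2=\|I-\lambda V_\tau^{-1}\|=1-\lambda/\|V_\tau\|\le\min\{1,\Gamma_\tau\},
\]
by $1-1/x\le\log x$ and~\eqref{eq:det}. Thus
\begin{equation}\label{eq:error}
\|\hat\theta_\tau-\theta\|_{V_\tau}\le\sqrt\lambda S+\|X_\tau\|_{V_\tau^{-1}}+\sqrt{\min\{1,\Gamma_\tau\}}\,\|b\|.
\end{equation}
Suppose that $\PP(\Ecal_\tau)\ge\delta$, and write $\EE'$ for expectation given $\Ecal_\tau$.
Apply Lemma~\ref{lem:cond} to the two pairs of Lemma~\ref{lem:noise}, with $1$ in place of $\lambda$ for the second:
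\[
\EE'\|X_\tau\|^2_{V_\tau^{-1}}\le\alpha_\tau^2,\qquad
\EE'\|y_{t,m}\|^2\le2s^2\rho^{2m}\bigl(p\log2+2\log(1/\delta)\bigr).
\]
The second bound, \eqref{eq:split} and Minkowski's inequality give $\EE'b_t^2\le D^2$, so $\EE'\|b\|^2\le\tau LD^2$.
Taking $\EE'$ in~\eqref{eq:error} now yields $\EE'\|\hat\theta_\tau-\theta\|_{V_\tau}\le\gamma_\tau^\circ\le\gamma_\tau$.
This is impossible, because the error exceeds $\gamma_\tau$ everywhere on $\Ecal_\tau$. \qed

\subsection{Proof of Lemma~\ref{lem:potential}}

The matrix $K_\tau:=V_{\tau-1}^{-1/2}-V_\tau^{-1/2}$ is positive semidefinite, by the classical monotonicity of the matrix square root.
Indeed, if $K_\tau x=\eta x$ with $x\ne0$, then
$0\le x^\top(V_{\tau-1}^{-1}-V_\tau^{-1})x=\eta\,x^\top(V_{\tau-1}^{-1/2}+V_\tau^{-1/2})x$, so $\eta\ge0$.
Hence $\|K_\tau\|\le\tr K_\tau$, and
\[
\|\phi_t\|_{V_{\tau-1}^{-1}}=\|K_\tau\phi_t+V_\tau^{-1/2}\phi_t\|\le L_\phi\tr K_\tau+\|\phi_t\|_{V_\tau^{-1}} .
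\]
Summed over $\tau$ and $t\in I_\tau$, the first terms telescope to at most $LL_\phi\tr V_0^{-1/2}=LL_\phi d/\sqrt\lambda$.
For the second terms, apply $1-x\le-\log x$ to the eigenvalues of $V_\tau^{-1}V_{\tau-1}$, which are positive:
\[
\sum_{t\in I_\tau}\|\phi_t\|^2_{V_\tau^{-1}}=\tr(I-V_\tau^{-1}V_{\tau-1})\le\log\det V_\tau-\log\det V_{\tau-1}.
\]
These bounds telescope to at most $\Gamma_N$.
Cauchy--Schwarz over the $NL\le T$ terms finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Outside $\Ecal_{\tau-1}$ we have $|\langle\phi,\hat\theta_{\tau-1}-\theta\rangle|\le\gamma_{\tau-1}\|\phi\|_{V_{\tau-1}^{-1}}$ for all $\phi$, so
\[
\bar r^*\le\mathrm{UCB}_{\tau-1}(U_\tau)\le\bar r(U_\tau)+2\gamma_N\sum_{t\in I_\tau}\|\phi_t\|_{V_{\tau-1}^{-1}}.
\]
On $\Ecal_{\tau-1}$ we use $\bar r^*-\bar r(U_\tau)\le2L\Delta_0$.
Proposition~\ref{prop:block} and Lemma~\ref{lem:potential} then give
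\begin{equation}\label{eq:path}
\Rps\le B_T^\circ+2L\Delta_0\sum_{\tau=0}^{N-1}\mathbf 1_{\Ecal_\tau},
\end{equation}
and Lemma~\ref{lem:conf} gives $\EE\Rps\le B_T^\circ+2\delta T\Delta_0$.

By~\eqref{eq:unroll}, $\Reg=\EE\Rps-\sum_t\EE[u_t^\top y_{t,0}]$.
If $t$ is the $j$th round of its block, then $u_t$ is $\Fcal_{t-j}$-measurable, so $w_{t-j+1},\dots,w_{t-1}$ contribute nothing to this expectation.
The second moment of a sub-Gaussian variable is at most its variance proxy.
Applying Lemma~\ref{lem:noise} to each coordinate, we get
\[
|\EE[u_t^\top y_{t,0}]|=|\EE[u_t^\top y_{t,j-1}]|\le(\EE\|y_{t,j-1}\|^2)^{1/2}\le\sqrt p\,s\rho^{j-1}.
\]
The sum over $j$ and over the $N$ blocks is at most $N\sqrt p\,s/(1-\rho)$, which is the last term of~\eqref{eq:main}.

For the rates, round $m$ and then $L$ upward.
Then $\rho^m\le T^{-1/2}$ and $\Gamma_N\le d\log(1+T)$.
Also $\sqrt\lambda S\le R\sqrt d$, so $\gamma_N=\widetilde O(\sqrt d)$.
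Since $L\le\sqrt{mT}/d^{3/4}\le m+L$ and $\sqrt p\le d^{1/4}$,
\[
T\Delta_m\le R\sqrt T,\qquad
\max\{Nm,\;Ld^{3/2}\}\le d^{3/4}\sqrt{mT},\qquad
N\sqrt p\le d\sqrt T .
\]
Inserting these in~\eqref{eq:main} gives the first rate, and substituting $d=p^2m$ and the value of $m$ gives the second.
If rounding leaves an incomplete last block, take $N=\lfloor T/(m+L)\rfloor$.
By the estimates above, that block adds at most $2(m+L)\Delta_0+\sqrt p\,s/(1-\rho)$, which does not affect the rates. \qed

\section{The High-Probability Bound}\label{app:hp}

This appendix is not used in the proof of Theorem~\ref{thm:main}.
It shows that conditioning also gives the pseudo-regret lemma of~\cite{hwang}, with its stated radii and failure probability.

\begin{proposition}[Pseudo-regret]
Under Assumptions~\ref{a:1}--\ref{a:3}, with $\gamma=\gamma^{\mathrm H}$ and any $\lambda>0$, we have $\Rps\le B_T^\circ\le B_T(\delta)$ with probability at least $1-\delta$.
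\end{proposition}

\begin{proof}
The event $\Ecal_0$ is empty, so by~\eqref{eq:path} it suffices to show that $\Ecal:=\bigcup_{\tau=1}^N\Ecal_\tau$ has probability less than $\delta$.
If $\sigma=0$, there is no noise and~\eqref{eq:error} shows that $\PP(\Ecal)=0$.
Assume then that $\sigma>0$ and $\PP(\Ecal)\ge\delta$.
Let $\nu$ be the first $\tau$ for which $\Ecal_\tau$ occurs, with $\nu=N$ outside $\Ecal$, and put
\[
Y:=\max_{t\le T}\|y_{t,m}\|,\qquad
\bar y:=4s\rho^m\sqrt{\log(2\cdot5^pT/\delta)},\qquad
\omega_\tau:=\alpha_\tau\sqrt{\tau L\Gamma_\tau}.
\]
On $\Ecal$, comparing~\eqref{eq:error} with $\gamma_\nu^{\mathrm H}$ gives $\|X_\nu\|_{V_\nu^{-1}}-\alpha_\nu>\sqrt{\nu L\Gamma_\nu}\,(\bar y-Y)$.
As $x^2-\alpha^2\ge2\alpha(x-\alpha)$, it follows that
\begin{equation}\label{eq:stop}
\|X_\nu\|^2_{V_\nu^{-1}}-\alpha_\nu^2>2\omega_\nu(\bar y-Y)\qquad\text{on }\Ecal.
\end{equation}
The event $\{\nu\ge\tau\}$ is determined before block $\tau$ starts, so the proof of Lemma~\ref{lem:noise} applies with $J_\nu$ in place of $J_\tau$.
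By Lemma~\ref{lem:cond}, the left side of~\eqref{eq:stop} has nonpositive mean given $\Ecal$.
Hence $\EE_{\mathbb Q}Y>\bar y$, where $\mathbb Q$ is the probability measure with density proportional to $\omega_\nu\mathbf 1_\Ecal$.

This is impossible if $s=0$, so let $s>0$.
Concavity gives $\Gamma_\tau\le\tau\Gamma_1$, so $\omega_1\le\omega_\nu\le T^{3/2}\omega_1$, and the density of $\mathbb Q$ is at most $T^{3/2}/\delta$.
Summing~\eqref{eq:mix} over the pairs $(y_{t,m},I)$, with $1$ in place of $\lambda$, gives $\EE\exp(Y^2/(4s^2\rho^{2m}))\le2^{p/2}T$.
By Jensen's inequality,
\[
\EE_{\mathbb Q}Y^2\le4s^2\rho^{2m}\log(2^{p/2}T^{5/2}/\delta)\le\bar y^2,
\]
a contradiction.
\end{proof}

\end{document}
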